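# Sharp Generalization Error of Schatten-$p$ Quasi-Norm Regularization for Low-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the Euclidean norms of CP factors is a practical way to impose the tensor Schatten-$p$ quasi-norm in low-rank tensor completion (LRTC). Fan, Ding, Yang, Zhang and Udell bounded the generalization error of this method. For tensors of order $d$ and side $n$ with entries of constant size, their bound for $p\ge1/d$ is informative only beyond $n^{(3d+1)/4}$ observations. We determine the worst-case generalization error for every $0<p\le1$ and $d\ge3$, up to factors depending only on $p$ and $d$. There is no logarithmic gap and no assumption on rank, orthogonality or incoherence. The sample complexity is linear in $n$ exactly when $p\le2/d$. It is $n^{1+(d-2/p)/(d-1)}$ for $2/d\le p\le2/(d-1)$, and $n^{pd/2}$ for larger $p$. We also show that the penalized estimator is minimax optimal for $p\le2/d$. For $p>2/d$, its overparameterized version fails below these thresholds for every choice of the penalty parameter.

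## 1 Introduction

Low-rank tensor completion (LRTC) is the task of predicting all entries of a tensor from a small sample of them. We consider methods based on the CP decomposition. Since the CP rank is rarely known, one usually fits many components and lets a penalty suppress the superfluous ones. Fan et al. (2023) showed that penalizing the $pd$-th powers of the Euclidean norms of the factors amounts to penalizing the Schatten-$p$ quasi-norm. They called this Euclidean norm regularization (ENR). Their main statistical result (Theorem 6 and Corollary 1) is an upper bound on the generalization error, from which they concluded that $p$ should be at most $1/d$.

Several neighboring problems are better understood. For matrices, Ledent and Alves (2024) proved that Schatten-$p$ constraints give nearly linear sample complexity under uniform sampling. For tensors, Ghadermarzy et al. (2019) obtained linear sample complexity with regularizers that control the largest entry of each factor. The nuclear norm ($p=1$) was studied by Yuan and Zhang (2016). Its generalization error can be bounded through the spectral norm of a sparse random tensor, for which sharp estimates are now available (Lucca and Pesenti, 2026; Zhou and Zhu, 2026). These results leave open how much a tensor Schatten-$p$ penalty gains from $p<1$.

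We answer this question. Our contributions are as follows.

- We give matching upper and lower bounds on the generalization error over Schatten-$p$ balls (Theorem 1). They determine the sample complexity for every $p$ (Corollary 1). The transition to linear sample complexity occurs at $p=2/d$, the ridge penalty on the factors.
- We bound the recovery error of the penalized estimator, with a minimax optimal rate for $p\le2/d$ (Theorem 2). For $p>2/d$, we show that the estimator itself needs the larger sample sizes, so they cannot be avoided by a different analysis (Theorem 3).

## 2 Euclidean Norm Regularization and the Schatten-$p$ Quasi-Norm

Throughout, $d\ge3$, $n\ge2$, $N=n^d$ and $0<p\le1$. Tensors are indexed by $[n]^d$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and $p$.

**Definition 1.** The Schatten-$p$ quasi-norm and its normalized version are given by
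$$
\|\mathcal X\|_{S_p}^p=\inf\Big\{\sum_i|s_i|^p:\ \mathcal X=\sum_is_i\,u_i^{(1)}\circ\cdots\circ u_i^{(d)},\ \|u_i^{(j)}\|=1\Big\},\qquad \rho_p(\mathcal X)=\frac{\|\mathcal X\|_{S_p}^p}{N^{p/2}},
$$
where the infimum is over finite decompositions.

We have $\|\mathcal X\|_F\le\|\mathcal X\|_{S_p}$, and a rank-one tensor with entries $\pm1$ has $\rho_p=1$. If $\mathcal X$ has $r$ orthogonal components and $\|\mathcal X\|_F^2\le N$, then $\rho_p(\mathcal X)\le r^{1-p/2}$.

For a factorization $\mathcal X=\sum_{i=1}^kx_i^{(1)}\circ\cdots\circ x_i^{(d)}$, the symmetric regularizer of Fan et al. is
$$
\mathcal R(x)=\frac1d\sum_{i=1}^k\sum_{j=1}^d\|x_i^{(j)}\|^{pd}\ \ge\ \sum_{i=1}^k\prod_{j=1}^d\|x_i^{(j)}\|^p\ \ge\ \|\mathcal X\|_{S_p}^p. \tag{1}
$$
The first inequality is AM–GM. It is an equality when the factors of each component have equal norms, and we then call the factorization *balanced*.

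**Definition 2.** Let $K$ be the largest integer such that $K\le d$ and $pK<2$, and put $a=1-pK/2>0$. A *slice* is a subset of $[n]^d$ obtained by fixing any $d-K$ coordinates.

If $p<2/d$, then $K=d$. If $p\ge2/d$, then $K<d$ and $a\le p/2$.

## 3 Low-Rank Tensor Completion with ENR

### 3.1 Setting

We use the setting of Theorem 6 of Fan et al., with the entry bound scaled to one. The data tensor $\mathcal D$ is fixed and $\|\mathcal D\|_\infty\le1$. The observed set $\Omega$ is a uniformly random subset of $[n]^d$ of size $m$, and $\bar\Omega$ is its complement. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero, and let $\operatorname{clip}$ truncate entries to $[-1,1]$. The generalization error is
$$
\mathcal{GE}(\mathcal X)=\frac{\|\mathcal P_{\bar\Omega}(\mathcal D-\operatorname{clip}\mathcal X)\|_F^2}{N-m}-\frac{\|\mathcal P_\Omega(\mathcal D-\operatorname{clip}\mathcal X)\|_F^2}{m}.
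$$
Fan et al. assume $\|\mathcal X\|_\infty\le1$, in which case clipping has no effect. The worst-case error over a Schatten-$p$ ball is
$$
G(\rho)=\sup_{\|\mathcal D\|_\infty\le1}\ \mathbb E\sup_{\rho_p(\mathcal X)\le\rho}\mathcal{GE}(\mathcal X).
$$

### 3.2 Generalization Error Bound of LRTC

Let $\mu=m/n^{d-K}$ be the mean number of observations in a slice. For $\rho\ge1$, put
$$
\beta=\frac{\rho N^{p/2}}m,\qquad \ell=\log\Big(e+\frac1\beta\Big),\qquad L=1+\mu+\frac{\ell}{\log(e+\ell/\mu)},
$$
and define
$$
V(\rho)=\rho^{\frac1{2-p}}\sqrt{\frac nm},\qquad
S(\rho)=\begin{cases}0,&p<2/d,\\ \beta L^{a},&p\ge2/d.\end{cases}
$$

**Theorem 1.** *Suppose $n\le m\le N/2$.*

*(a) For each $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\rho\ge1$ and all $\mathcal X$ with $\rho_p(\mathcal X)\le\rho$,*
$$
\mathcal{GE}(\mathcal X)\lesssim V(\rho)+S(\rho)+\sqrt{\frac{\log(1/\delta)}m}.
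$$

*(b) For every $\rho\ge1$,*
$$
G(\rho)\asymp\min\{1,\ V(\rho)+S(\rho)\}.
$$
*The lower bound already holds when $\mathcal D$ is the all-ones tensor and $\mathcal X$ is restricted to have entries in $\{0,1\}$.*

By (1), part (a) applies to the factors returned by any algorithm, with the computable value $\rho=\max\{1,N^{-p/2}\mathcal R(x)\}$. The number of components does not enter.

The term $V$ counts degrees of freedom: it equals $\sqrt{rn/m}$ when $\rho=r^{1-p/2}$. The term $S$ measures memorization. Any $h$ observations in one slice lie in a product set with at most $h^K$ elements. The indicator of this set has rank one and costs at most $h^{pK/2}$, so one unit of penalty fits $h^a$ observations. The quantity $L$ is the order of the largest $h$ for which enough such slices are available.

**Corollary 1.** *Suppose $n\le m\le N/2$ and $\rho\ge1$.*

*(a) If $p\le2/d$ or $\mu\ge n/2$, then $G(\rho)\asymp\min\{1,\rho^{1/(2-p)}\sqrt{n/m}\}$.*

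*(b) For fixed $\rho$ and $n\to\infty$, we have $G(\rho)\to0$ if and only if $m/n^{\xi}\to\infty$, where*
$$
\xi=\begin{cases}1,&0<p\le\frac2d,\\[2pt] 1+\dfrac{d-2/p}{d-1},&\frac2d\le p\le\frac2{d-1},\\[6pt] \dfrac{pd}2,&\frac2{d-1}\le p\le1.\end{cases}
$$

For third-order tensors the sample complexity is therefore $n$ when $p\le2/3$, and $n^{5/2-1/p}$ when $2/3\le p\le1$. On the balls $\rho=r^{1-p/2}$, every $p\le2/d$ gives the same order $\min\{1,\sqrt{rn/m}\}$. In particular, the order of the error does not change at $p=1/d$.

**Comparison with previous work.** Consider a balanced decomposition attaining $\|\mathcal X\|_{S_p}$, with weights $s_1,\dots,s_k\ge0$ and factor matrices of operator norm at most $\bar\gamma$. For $p\ge1/d$, the main term in Corollary 1 of Fan et al. satisfies
$$
B_{\mathcal R}\gtrsim\frac{N\sqrt n}{m^2}\,\bar\gamma^{d-1}k^{1-\frac1{pd}}\|\mathcal X\|_{S_p}^{1/d}\ \ge\ \frac{N\sqrt n}{m^2}\,\bar\gamma^{d-2}\sum_is_i^{2/d}.
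$$
The last step uses Hölder's inequality and $s_i^{1/d}\le\bar\gamma$. Write $\sum_is_i^{2/d}=\rho n$, so that $\rho\ge\rho_{2/d}(\mathcal X)$ and $\|\mathcal X\|_F\le\bar\gamma^{d-1}\sqrt{\rho n}$. Whenever $\|\mathcal X\|_F^2\gtrsim N$, it follows that
$$
B_{\mathcal R}\gtrsim(N/m)^{3/2}\,\rho^{\frac d{2d-2}}\sqrt{n/m}.
$$
Theorem 1 with $p=2/d$ thus improves their main term for every such tensor by at least a factor of order $(N/m)^{3/2}$. For $d=3$ and bounded $\rho$, the required sample size drops from at least $n^{5/2}$ to $n$.

Their branch $p<1/d$, as printed, cannot hold uniformly in $\mathcal X$. At $m=\lfloor N/3\rfloor$ it gives $o(\sqrt{n/m})$ for the tensors $v\circ\mathbf 1\circ\cdots\circ\mathbf 1$ with $v\in\{0,1\}^n$. Step 1 of Appendix A.2, with $\rho=1$, gives a lower bound of order $\sqrt{n/m}$ for this class. The discrepancy arises in their entropy integral, where a factor is moved under a square root without being squared.

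At $p=1$, the contraction inequality and Theorem 2.2 of Zhou and Zhu (2026) give our upper bound with $\log n$ in place of $\ell$, and our $L$ has the form of their effective degree. The main novelty is therefore the range $p<1$, together with the matching lower bounds. Bounding the error by the spectral norm replaces the Schatten-$p$ ball by its convex hull, which requires $n^{d/2}$ samples.

Our proof uses the separation of light and heavy entries due to Kahn and Szemerédi (Friedman et al., 1989), and the removal of high degrees as in Feige and Ofek (2005). It also treats large and small coefficients separately, as Ledent and Alves (2024) do for singular values. The main new ingredient is an $\ell_p$ estimate for the sampled entries of a rank-one tensor (Lemma 4).

## 4 Recovery Error Bound of LRTC-ENR

We now consider independent, identically distributed observations $(\omega_i,y_i)$, $i\in[m]$. Here $\omega_i$ is uniform on $[n]^d$, $|y_i|\le1$, and $\mathbb E[y_i\mid\omega_i]=\mathcal X^*_{\omega_i}$. Let $\hat{\mathcal X}$ be the tensor given by a global minimizer $\hat x$, over factorizations with $k$ components, of
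$$
F(x)=\frac1m\sum_{i=1}^m(y_i-\mathcal X_{\omega_i})^2+\lambda N^{-p/2}\mathcal R(x).
$$
This is the LRTC-ENR objective of Fan et al. with $\lambda$ rescaled. Put
$$
W(\rho)=\rho\,(n/m)^{1-p/2}=V(\rho)^{2-p}.
$$

**Theorem 2.** *Suppose $n\le m\le N$.*

*(a) Let $\lambda\ge C_0(W(1)+S(1))$, with $C_0=C_0(d,p)$ sufficiently large. For every fixed $k$-component factorization $x^\circ$ of a tensor $\mathcal X^\circ$, with $\rho^\circ=N^{-p/2}\mathcal R(x^\circ)$,*
$$
\mathbb E\frac{\|\operatorname{clip}\hat{\mathcal X}-\mathcal X^*\|_F^2}N\le\frac{2\|\mathcal X^\circ-\mathcal X^*\|_F^2}N+C\lambda(1+\rho^\circ).
$$

*(b) For every $\rho\ge1$ and every estimator $\tilde{\mathcal X}$, there is a distribution as above with $\rho_p(\mathcal X^*)\le\rho$ and*
$$
\mathbb E\|\tilde{\mathcal X}-\mathcal X^*\|_F^2/N\gtrsim\min\{1,W(\rho)\}.
$$

If $p\le2/d$ or $\mu\ge n/2$, then $S(1)\lesssim W(1)$ by Lemma 1 below. With $\lambda\asymp(n/m)^{1-p/2}$ and enough components, the estimator then attains the minimax rate $\min\{1,W(\rho)\}$ without knowing $\rho$. The value $k=N$ is always enough: a linear dependence among more than $N$ terms lets one cancel a term without increasing the concave cost $\sum_i|s_i|^p$. This optimality concerns Schatten-$p$ balls. For tensors of exactly low rank, other penalties can give faster rates (see Chen et al., 2026).

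For any $p$, Theorem 2 and the proof of Corollary 1 give consistent recovery for bounded $\rho$ once $m/n^\xi\to\infty$. The next theorem shows that this exponent is necessary.

**Theorem 3.** *Let $p>2/d$, $0<\gamma\le1$, $m\le\gamma n^\xi$ and $k\ge m$. Let $\mathcal X^*$ be the all-ones tensor, observed without noise. For all sample locations and all $\lambda>0$, every global minimizer satisfies*
$$
\|\operatorname{clip}\hat{\mathcal X}-\mathcal X^*\|_F\ge(1-\gamma)\|\mathcal X^*\|_F.
$$

## 5 Conclusion

We determined the order of the worst-case generalization error of Schatten-$p$ regularized tensor completion. The ridge penalty $p=2/d$ has the largest exponent that gives linear sample complexity, and it yields a minimax optimal estimator. Our results concern hypercubic tensors and bounded observations, and we have not optimized the constants in $d$ and $p$. Theorem 1 applies to any fitted tensor. Theorem 2 concerns global minimizers and does not assert that they can be computed efficiently.

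## References

- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Chen, M. Bai, Q. Wei, Z. Wang. Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds. arXiv:2611.41103, 2026.
- J. Fan, L. Ding, C. Yang, Z. Zhang, M. Udell. Euclidean-norm-induced Schatten-p quasi-norm regularization for low-rank tensor completion and tensor robust principal component analysis. *TMLR*, 2023. arXiv:2012.03436.
- U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 2005.
- J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue of random regular graphs. *STOC*, 1989.
- N. Ghadermarzy, Y. Plan, Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. *Information and Inference*, 2019.
- D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
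- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- A. Ledent, R. Alves. Generalization analysis of deep non-linear matrix completion. *ICML*, 2024.
- K. Lucca, L. Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- V. Vatutin, V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 1982.
- M. Yuan, C.-H. Zhang. On tensor completion via nuclear norm minimization. *Foundations of Computational Mathematics*, 2016.
- Z. Zhou, Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

## A Proof of the theorems

Write $P$ for the population mean and $P_m$ for the sample mean. We use the symmetrization, contraction, Bernstein and bounded differences inequalities (Boucheron et al., 2013), and the following facts.

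- **(F1)** $\Pr(\mathrm{Bin}(m,q)\ge j)\le(emq/j)^j$ for integers $j\ge1$.
- **(F2)** Let $Z=\sup_f(P-P_m)f$ for an i.i.d. sample and a separable class with $|f|\le1$ and $Pf^2\le v$. With probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+C(\sqrt{vx/m}+x/m)$. This is Bousquet's form of Talagrand's inequality (Boucheron et al., 2013, Chapter 12).
- **(F3)** A convex function of the empirical distribution has no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963; Gross and Nesme, 2010).
- **(F4)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

For $p\ge2/d$ and an integer $\Delta\ge1$, let $O_\Delta$ be the fraction of observations that lie in some slice containing more than $\Delta$ observations, counted with multiplicity. Put $H=\rho N^{p/2}\Delta^a/m+O_\Delta$. For $p<2/d$, put $H=O_\Delta=0$.

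The next two lemmas concern i.i.d. observations $(\omega_i,y_i)$ with $\omega_i$ uniform and $n\le m\le N$. They are proved in Appendix B.

**Lemma 1.** *Let $\rho\ge1$.*

*(a) We have $\ell\le dn$. If $p\le2/d$ or $\mu\ge n/2$, then $S(\rho)\lesssim W(\rho)$.*

*(b) For $\Delta=\lceil8L\rceil$, we have $\mathbb EH\lesssim S(\rho)$.*

**Lemma 2.** *Let $\varphi(\omega,y,x)\in[-1,1]$ be $1$-Lipschitz in $x\in\mathbb R$, and write $\varphi_{\mathcal X}(\omega,y)=\varphi(\omega,y,\mathcal X_\omega)$. Fix $\tau\in(0,1]$ and an integer $\Delta\ge1$. With probability at least $1-3/N$, for all $\rho\ge1$ and all $\mathcal X$ with $\rho_p(\mathcal X)\le\rho$,*
$$
(P-P_m)\varphi_{\mathcal X}\lesssim\sqrt{\kappa P\varphi_{\mathcal X}^2}+\kappa+\zeta+H,\qquad\text{where }\ \kappa=\rho\tau^{-p}\frac nm,\quad\zeta=\rho\tau^{1-p}\sqrt{\frac nm}.
$$

### A.1 Proof of Theorem 1: upper bounds

Take $y=\mathcal D_\omega$ and $\varphi=(y-\operatorname{clip}x)^2/4\in[0,1]$. Set
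$$
Z_\rho=\sup_{\rho_p(\mathcal X)\le\rho}\big((P-P_m)\varphi_{\mathcal X}\big)_+.
$$
Without replacement, $\mathcal{GE}(\mathcal X)=\frac{4N}{N-m}(P-P_m)\varphi_{\mathcal X}\le8Z_\rho$.

First sample with replacement. Apply Lemma 2 with $\tau=\rho^{-1/(2-p)}$ and $\Delta=\lceil8L\rceil$, so that $\kappa=V^2$ and $\zeta=V$. Since $Z_\rho\le1$ and $1/N\le V$, Lemma 1(b) gives
$$
\mathbb EZ_\rho\lesssim\min\{1,V+S\}.
$$
Bounded differences also gives $\mathbb Ee^{sZ_\rho}\le\exp(s\mathbb EZ_\rho+s^2/(8m))$ for $s>0$.

Both $Z_\rho$ and $e^{sZ_\rho}$ are convex in the empirical distribution, so (F3) transfers these bounds to sampling without replacement. This proves the upper bound in (b). By Chernoff's method it also proves (a) for a fixed $\rho$.

Now take a union bound over $\rho=2^j$, $0\le j\le\lceil\log_2m\rceil$. Its cost is absorbed in $V$, because $\log(2+\log_2m)\lesssim n$. Since $L$ is nonincreasing in $\rho$, rounding $\rho$ up to a power of two at most doubles $V+S$. For $\rho>m$ we have $V\ge1$, and the claim is trivial. ∎

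### A.2 Proof of Theorem 1: lower bound

Let $\mathcal D$ be the all-ones tensor. For $E\subseteq[n]^d$,
$$
\mathcal{GE}(\mathbf 1_E)=\frac N{N-m}\big(P_m(E)-P(E)\big). \tag{2}
$$

**Step 1: the term $V$.** Given $1\le r_0\le n^{d-1}$, put $g=\lfloor r_0^{1/(d-1)}\rfloor$ and $r=g^{d-1}$. Then $r\le r_0$ and $r\asymp r_0$. Split each of the last $d-1$ modes into $g$ intervals whose lengths differ by at most one. This partitions $[n]^{d-1}$ into $r$ product sets $B$, and $[n]^d$ into $rn$ *cells* $\{i\}\times B$. Each cell has probability $f\asymp1/(rn)$, with $f\le1/2$.

A tensor that is constant on cells is a sum of $r$ tensors of rank at most one with disjoint supports. By Hölder's inequality it satisfies
$$
\rho_p(\mathcal X)\le r^{1-p/2}\|\mathcal X\|_\infty^p. \tag{3}
$$

Choose $r_0=\min\{\rho^{2/(2-p)},m/n\}$, and let $E$ be the union of the cells $Q$ with $P_m(Q)>P(Q)$. By (3), $\rho_p(\mathbf 1_E)\le\rho$. The count $Y_Q=|\Omega\cap Q|$ has variance
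$$
\sigma^2=mf(1-f)\frac{N-m}{N-1}\ge\frac{mf}4\gtrsim\frac m{rn}\ge1.
$$
By (F4), its fourth central moment is at most $\sigma^2+3\sigma^4$. Hölder's inequality then gives $\mathbb E|Y_Q-\mathbb EY_Q|\ge\sigma^3/\sqrt{\sigma^2+3\sigma^4}\gtrsim\sigma$. Hence, by (2),
$$
G(\rho)\ge\frac1{2m}\sum_Q\mathbb E|Y_Q-\mathbb EY_Q|\gtrsim\sqrt{\frac{rn}m}\asymp\min\{1,V\}.
$$

Since $\min\{1,W\}\le\min\{1,V\}$, Lemma 1(a) finishes the proof unless $p>2/d$ and $\mu<n/2$. Assume these two conditions from now on.

**Step 2: memorizing slices.** Fixing the last $d-K$ coordinates partitions $[n]^d$ into $m/\mu$ slices. Let $Y$ be the number of observations in one of them. For an integer $1\le h\le n$, let $M$ be the number of these slices with at least $h$ observations, and put $b=\lfloor\rho N^{p/2}h^{-pK/2}\rfloor\ge1$.

In each of $\min\{M,b\}$ such slices, select $h$ observations and take the smallest product set containing them. These sets are disjoint and have at most $h^K$ elements each. Their union $E$ therefore satisfies $\rho_p(\mathbf 1_E)\le\rho$. Moreover,
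$$
\frac{h^K}N\le\frac{hn^{K-1}}N=\frac{h\mu}{nm}\le\frac h{2m}.
$$
Thus (2) gives $G(\rho)\ge\frac h{2m}\mathbb E\min\{M,b\}$.

Given the count in one slice, the count in another is stochastically decreasing in the given value. The events counted by $M$ are therefore pairwise negatively correlated, and $\mathbb EM^2\le\mathbb EM+(\mathbb EM)^2$. By Cauchy–Schwarz,
$$
\mathbb E\min\{M,b\}\ge b\,\mathbb E\frac M{M+b}\ge\frac{b(\mathbb EM)^2}{\mathbb E[M(M+b)]}\ge\frac{b\,\mathbb EM}{1+\mathbb EM+b}\ge\frac13\min\{\mathbb EM,b\}.
$$
We conclude that
$$
G(\rho)\gtrsim\min\Big\{\frac h\mu\Pr(Y\ge h),\ \beta h^a\Big\}. \tag{4}
$$

**Step 3: the choice of $h$.** First take $h=\lceil\mu/2\rceil\ge(1+\mu)/3$. Since $\mathbb EY^2\le\mu+\mu^2$, the Paley–Zygmund inequality gives $\Pr(Y\ge h)\ge\mu/(4+4\mu)$. So (4) yields
$$
G(\rho)\gtrsim\min\{1,\beta(1+\mu)^a\}.
$$

Next take $h=\lfloor\ell/(8d\log(e+\ell/\mu))\rfloor$. If $h\le1+\mu$, then $L\lesssim1+\mu$ and we are done. Otherwise $L\lesssim h$ and $\ell\ge8d$. Also $h\le n/8$ by Lemma 1(a).

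Draw the observations one at a time. Until a given slice has been hit $h$ times, the next draw hits it with conditional probability at least $(n^K-h)/N\ge\mu/(2m)$. Hence $\Pr(Y\ge h)\ge\Pr(\mathrm{Bin}(m,\mu/(2m))\ge h)$. Split the binomial trials into $h$ groups of size at least $m/(2h)$, and require a success in each group. This gives
$$
\Pr(Y\ge h)\ge\big(1-e^{-\mu/(4h)}\big)^h\ge\Big(\frac\mu{8h}\Big)^h\ge e^{-\ell/2}.
$$
The last step uses $8h\le\ell$ and the definition of $h$.

On the other hand, $\beta=1/(e^\ell-e)\le2e^{-\ell}$, so $\beta h^a\le2\ell e^{-\ell}\lesssim e^{-\ell/2}$. Since $h>\mu$, (4) gives $G(\rho)\gtrsim\beta h^a\gtrsim S$. Together with Step 1, this proves the lower bound. ∎

### A.3 Proof of Corollary 1

Part (a) follows from Theorem 1, Lemma 1(a) and $W=V^{2-p}$. It implies (b) for $p\le2/d$.

Let $p>2/d$. We have
$$
\beta(1+\mu)^a\le S\le\beta(1+\mu)^a+\beta\ell^a,
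$$
and $\beta\ell^a\to0$ when $\beta\to0$. So $S\to0$ exactly when $\beta\to0$ and $\beta\mu^a\to0$. These conditions say that $m/n^{pd/2}\to\infty$ and $m/n^{\xi'}\to\infty$, where
$$
\xi'=\frac{pd/2-a(d-K)}{1-a}.
$$
The first condition implies $V\to0$. Moreover, $\xi'\le pd/2$ if and only if $pd/2\le d-K$.

If $p<2/(d-1)$, then $K=d-1$, and the larger exponent is $\xi'=1+(d-2/p)/(d-1)$. Otherwise $K\le d-2$, and the larger exponent is $pd/2$. Indeed, for $K=1$ we have $pd/2\le d-1$, and for $2\le K\le d-2$ we have $pd/2<d/K\le d-K$. ∎

### A.4 Proof of Theorem 2

(a) Let $\psi(\omega,y,x)=(y-\operatorname{clip}x)^2-(y-\mathcal X^*_\omega)^2$. This function is bounded by $4$ in absolute value and is $4$-Lipschitz in $x$. It satisfies
$$
P\psi_{\mathcal X}=\|\operatorname{clip}\mathcal X-\mathcal X^*\|_F^2/N,\qquad P\psi_{\mathcal X}^2\le16P\psi_{\mathcal X}.
$$
Apply Lemma 2 to $\psi/4$ with $\tau=\sqrt{n/m}$, so that $\kappa=\zeta=\rho W(1)$. Use $\Delta=\lceil8L\rceil$ with $L$ evaluated at $\rho=1$, so that $H\lesssim\rho S(1)+O_\Delta$. Take $\rho=1+\rho_p(\hat{\mathcal X})$ and apply AM–GM to the square root. For $C_0$ large enough,
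$$
\tfrac12P\psi_{\hat{\mathcal X}}\le P_m\psi_{\hat{\mathcal X}}+\lambda\rho_p(\hat{\mathcal X})+\lambda+CO_\Delta.
$$
On the exceptional event of Lemma 2, this inequality holds after adding $6$ to the right side.

Clipping does not increase the training loss. By (1) and the minimality of $\hat x$,
$$
P_m\psi_{\hat{\mathcal X}}+\lambda\rho_p(\hat{\mathcal X})\le F(x^\circ)-P_m(y-\mathcal X^*_\omega)^2.
$$
The right side has expectation $\|\mathcal X^\circ-\mathcal X^*\|_F^2/N+\lambda\rho^\circ$. Finally, $\mathbb EO_\Delta\lesssim S(1)\lesssim\lambda$ and $1/N\le W(1)\lesssim\lambda$. Taking expectations proves (a).

(b) Use the cells of Appendix A.2 with $r_0=\min\{\rho(m/n)^{p/2},m/n\}$. Let $\varepsilon=c\sqrt{rn/m}$ with $c\le1/2$. Consider the $2^{rn}$ tensors $\mathcal X^*$ equal to $\pm\varepsilon$ on each cell, with observations $y\in\{-1,1\}$. By (3), each satisfies $\rho_p(\mathcal X^*)\le r(n/m)^{p/2}\le\rho$.

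Changing the sign on a cell of probability $f$ changes the law of the sample by Kullback–Leibler divergence at most $4mf\varepsilon^2\lesssim c^2$. For small $c$, the total variation distance is then at most $1/2$. By Assouad's argument (Tsybakov, 2009, Chapter 2), under independent uniform signs every estimator has mean squared error at least a constant times $\varepsilon^2$ at each entry. Since $\varepsilon^2\asymp\min\{1,W(\rho)\}$, this proves (b). ∎

### A.5 Proof of Theorem 3

We cover the sampled locations by at most $m$ disjoint product sets $E_s$ such that $\sum_s|E_s|^{p/2}\le\gamma^pN^{p/2}$.

If $p\ge2/(d-1)$, singletons suffice, because $m\le\gamma N^{p/2}$.

Otherwise, let $m_s$ be the number of observations with last coordinate $s$, and let $E_s$ be the smallest product set containing them. Then $|E_s|\le m_s^{d-1}$. With $b=p(d-1)/2\in[p,1)$, concavity gives
$$
\sum_s|E_s|^{p/2}\le\sum_sm_s^b\le n(m/n)^b\le\gamma^bn^{1+b(\xi-1)}\le\gamma^pN^{p/2}.
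$$

A balanced factorization of $\sum_s\mathbf 1_{E_s}$ has zero training loss and objective at most $\lambda\gamma^p$. Hence $\|\hat{\mathcal X}\|_F^p\le\mathcal R(\hat x)\le\gamma^pN^{p/2}$. Clipping does not increase the Frobenius norm, and $\|\mathcal X^*\|_F=\sqrt N$. The triangle inequality completes the proof. ∎

## B Proof of the lemmas

### B.1 Proof of Lemma 1

Since $1/\beta\le N$, we have $\ell\le\log(e+N)\le dn$. The other claims are trivial for $p<2/d$, so let $p\ge2/d$.

(a) Substituting $m/N=\mu/n^K$ gives
$$
\beta\mu^a=W(\rho)\,(n/\mu)^{p/2-a}.
$$
If $\mu\ge n/2$, then $L\le1+\mu+dn\lesssim\mu$, and the claim follows from $a\le p/2$. If $p=2/d$, then $a=p/2$, $\mu=m/n\ge1$ and $\ell\le\log(e+\mu)$. Again $L\lesssim\mu$, and the claim follows.

(b) Each observation lies in at most $2^d$ slices, so (F1) gives $\mathbb EO_\Delta\le2^d(e\mu/\Delta)^\Delta$. With $x=\ell/\mu$,
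$$
\frac\Delta{e\mu}\ge e\Big(1+\frac x{\log(e+x)}\Big)\ge\frac{e+x}{\log(e+x)}\ge\sqrt{e+x}.
$$
Also $\Delta\ge8\ell/\log(e+x)$. Hence $\mathbb EO_\Delta\le2^de^{-\ell}\le2^d\beta\le2^dS$. Finally, $\beta\Delta^a\le9S$. ∎

### B.2 Proof of Lemma 2

We need two more lemmas, proved in B.3 and B.4.

**Lemma 3.** *There is a set $\mathbb A$ of at most $e^{Cn}$ rank-one tensors, each of Frobenius norm $\sqrt N$, such that every $\mathcal X$ with $\rho_p(\mathcal X)\le\rho$ can be written as $\mathcal X=\sum_{\mathcal A\in\mathbb A}c_{\mathcal A}\mathcal A$ with $\sum|c_{\mathcal A}|^p\le3\rho$.*

**Lemma 4.** *Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[n]^d$, with $m\ge n$, and put $\Lambda=n^{1-p/2}(m/N)^{p/2}$. With probability at least $1-1/N$, the following holds for all rank-one $\mathcal U$ with $\|\mathcal U\|_F=1$ and all $I\subseteq[m]$ with $|I|\le n$.*

*(a) If $p<2/d$, then $\sum_{i\in I}|\mathcal U_{\omega_i}|^p\lesssim\Lambda$.*

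*(b) If $p\ge2/d$ and each slice contains $\omega_i$ for at most $\Delta$ indices $i\in I$, where $\Delta\ge1$, then $\sum_{i\in I}|\mathcal U_{\omega_i}|^p\lesssim\Lambda+\Delta^a$.*

Put $\theta=\sqrt{m/n}$. Split each $\mathcal A\in\mathbb A$ entrywise into a light part $\mathcal A'=\mathcal A\,\mathbf 1\{|\mathcal A|\le\theta\}$ and a heavy part $\mathcal A''=\mathcal A-\mathcal A'$. Given $\mathcal X$, take the coefficients from Lemma 3 and set $\mathcal X'=\sum c_{\mathcal A}\mathcal A'$.

**Step 1: heavy parts.** Since $P\mathcal A^2=1$,
$$
P|\mathcal A''|^p\le\theta^{p-2}=W(1),\qquad P(\mathcal A''\ne0)\le n/m.
$$
By (F1) and a union bound over $\mathbb A$, with probability at least $1-1/N$ every $\mathcal A''$ is nonzero at no more than $Cn$ observations. Assume this event and the event of Lemma 4.

Let $I_0\subseteq[m]$ index the observations not counted by $O_\Delta$. For each $\mathcal A$, split the indices in $I_0$ at which $\mathcal A''\ne0$ into a bounded number of sets of size at most $n$. Lemma 4 and the identity $N^{p/2}\Lambda/m=W(1)$ give
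$$
\frac1m\sum_{i\in I_0}|\mathcal A''_{\omega_i}|^p\lesssim W(1)+\frac{N^{p/2}\Delta^a}m,
$$
where the last term is absent if $p<2/d$. Because $p\le1$, we have pointwise
$$
|\varphi_{\mathcal X}-\varphi_{\mathcal X'}|\le\min\{2,|\mathcal X-\mathcal X'|\}\le2\sum_{\mathcal A}|c_{\mathcal A}|^p|\mathcal A''|^p.
$$
Using the bound $2$ at the observations outside $I_0$, we obtain
$$
P|\varphi_{\mathcal X}-\varphi_{\mathcal X'}|\le6W(\rho),\qquad P_m|\varphi_{\mathcal X}-\varphi_{\mathcal X'}|\lesssim W(\rho)+H. \tag{5}
$$

**Step 2: light parts.** Let $r=\lceil3\rho\tau^{-p}\rceil\le4\rho\tau^{-p}$. Write $c_{\mathcal A}=\tau z_{\mathcal A}+b_{\mathcal A}$, where $z_{\mathcal A}$ is $c_{\mathcal A}/\tau$ rounded to an integer toward zero. Then $|b_{\mathcal A}|\le\min\{\tau,|c_{\mathcal A}|\}\le\tau^{1-p}|c_{\mathcal A}|^p$, and so
$$
\sum|z_{\mathcal A}|^p\le r,\qquad\|b\|_1\le\tau r.
$$
Put $M=|\mathbb A|$. The number of such integer vectors $z$ is at most
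$$
\sum_{z\in\mathbb Z^M}(eM)^{r-\sum|z_{\mathcal A}|^p}\le(eM)^r\Big(1+\frac2M\sum_{j\ge1}e^{-j^p}\Big)^M\le e^{Crn}.
$$

Fix an integer $r\ge1$, one such $z$, and $v\in\{2^j/m:0\le j\le\lceil\log_2m\rceil\}$. Let $Z$ be the supremum of $(P-P_m)\varphi_{\mathcal Y}$ over all $\mathcal Y=\sum(\tau z_{\mathcal A}+b_{\mathcal A})\mathcal A'$ with $\|b\|_1\le\tau r$ and $P\varphi_{\mathcal Y}^2\le v$. Empty classes are ignored.

Symmetrize with independent signs $\epsilon_i$, drop the constraint involving $v$, and apply contraction in its form without absolute values. The fixed part $\tau\sum z_{\mathcal A}\mathcal A'$ contributes zero in expectation. Thus
$$
\mathbb EZ\le2\tau r\,\mathbb E\max_{\mathcal A}\Big|\frac1m\sum_i\epsilon_i\mathcal A'_{\omega_i}\Big|\lesssim\tau r\Big(\sqrt{\frac{\log2M}m}+\frac{\theta\log2M}m\Big)\lesssim\tau r\sqrt{\frac nm}.
$$
The middle step is Bernstein's maximal inequality, using $P(\mathcal A')^2\le1$ and $|\mathcal A'|\le\theta$.

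Apply (F2) with $x=C'rn$. For $C'$ large enough, the failure probabilities sum over all $r,z,v$ to at most $1/N$. For a given $\mathcal X'$, choose the smallest admissible $v$, which is at most $2P\varphi_{\mathcal X'}^2+1/m$. We obtain, simultaneously for all $\rho$ and $\mathcal X$,
$$
(P-P_m)\varphi_{\mathcal X'}\lesssim\sqrt{\kappa P\varphi_{\mathcal X'}^2}+\kappa+\zeta. \tag{6}
$$

**Step 3: combining the bounds.** By (5), $P\varphi_{\mathcal X'}^2\le P\varphi_{\mathcal X}^2+12W(\rho)$. Also $W(\rho)=\kappa^{1-p}\zeta^p\le\kappa+\zeta$. The lemma now follows from (5) and (6). ∎

### B.3 Proof of Lemma 3

Take an $\eta$-net of the unit sphere of $\mathbb R^n$ with $\eta=(2d)^{-1/p}$ and at most $(3/\eta)^n$ points. Let $\mathbb A$ consist of the outer products of $d$ net points, multiplied by $\sqrt N$.

Replacing the factors one at a time shows that a rank-one tensor of norm $s\sqrt N$ equals $s\mathcal A$, for some $\mathcal A\in\mathbb A$, plus $d$ tensors of rank at most one and norm at most $\eta s\sqrt N$. Call $s^p$ the cost of the original tensor. The $d$ remainders have total cost at most $d\eta^ps^p=s^p/2$.

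Start from a decomposition of $\mathcal X$ of cost at most $3\rho/2$, and apply this replacement repeatedly to all remainders. Their total cost tends to zero, and so does the Frobenius norm of their sum. The extracted terms form an absolutely convergent series of cost at most $\frac{3\rho}2\sum_{j\ge0}2^{-j}=3\rho$. Merging the terms with the same $\mathcal A$ does not increase the cost, since $p\le1$. ∎

### B.4 Proof of Lemma 4

Let $\mathbb T=\{1,2,4,\dots\}\cap[1,n]$. We bound the order statistics of the sampled entries at each scale $t\in\mathbb T$. Write $\omega(j)$ for the $j$-th coordinate of $\omega$.

**Step 1: the random event.** Let $\mathbb V_t$ be the set of vectors in $(t^{-1}\mathbb Z_{\ge0})^n$ whose entries sum to at most $2$. Then
$$
|\mathbb V_t|=\binom{n+2t}{2t}\le(en/t)^{4t}.
$$
For nonempty $J\subseteq[d]$ and vectors $v_j\in\mathbb V_t$, $j\in J$, put
$$
v_J(\omega)=\prod_{j\in J}v_j(\omega(j)),\qquad\theta_{t,J}=\frac{2^dm}{t\,n^{|J|}}\Big(\frac{en}t\Big)^a.
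$$
Since $Pv_J\le2^dn^{-|J|}$, Markov's inequality gives $P(v_J>\theta_{t,J})\le(t/m)(en/t)^{-a}$.

Let $C_1=\lceil(5d+1)/a\rceil$. By (F1), the probability that $v_J>\theta_{t,J}$ at $C_1t$ or more observations is at most $(en/t)^{-aC_1t}$. As $(en/t)^t\ge en$, the sum of these probabilities over all $t$, $J$ and $(v_j)$ is at most
$$
2^d\sum_{t\in\mathbb T}(en/t)^{-(d+1)t}\le2^dn\,(en)^{-d-1}\le1/N.
$$
Assume that none of these events occurs. The rest of the proof is deterministic.

**Step 2: discarding $O(t)$ observations.** Fix $I$ and $\mathcal U=u^{(1)}\circ\cdots\circ u^{(d)}$ with unit factors. Let $w_j$ be the entrywise square of $u^{(j)}$, a probability vector, and put $w_J(\omega)=\prod_{j\in J}w_j(\omega(j))\le1$.

Every nonincreasing nonnegative sequence $(x_i)$ satisfies $tx_t\le2\sum_{t/2<i\le t}x_i$. Therefore
$$
\sum_{t\in\mathbb T}tx_t\le2\sum_ix_i. \tag{7}
$$
Let $\alpha_t$ be the maximum over $j$ of the $t$-th largest entry of $w_j$. Then $\alpha_t\le1/t$, and (7) gives $\sum_{t\in\mathbb T}t\alpha_t\le2d$.

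In case (b), the slice assumption gives $\sum_{i\in I}w_J(\omega_i)\le\Delta$ whenever $|J|=d-K$. Let $\gamma_t$ be the maximum, over these $J$, of the $t$-th largest value of $w_J(\omega_i)$, $i\in I$. Set $\gamma_t=0$ if $t>|I|$. Then $\gamma_t\le1$, and (7) gives $\sum_{t\in\mathbb T}t\gamma_t\le2^{d+1}\Delta$.

Fix $t$, and let $T_j$ index the $t$ largest entries of $w_j$. Define $v_j$ by rounding $w_j$ up to a multiple of $1/t$ on $T_j$, and setting it to zero elsewhere. Then $v_j\in\mathbb V_t$.

Discard $i\in I$ if $v_J(\omega_i)>\theta_{t,J}$ for some nonempty $J$. In case (b), also discard $i$ if $w_J(\omega_i)>\gamma_t$ for some $J$ of size $d-K$. By Step 1 and the definition of $\gamma_t$, fewer than $C_2t$ indices are discarded, where $C_2=2^d(C_1+1)$.

**Step 3: the remaining observations.** For an index $i$ that was not discarded, put $J=\{j:\omega_i(j)\in T_j\}$ and $h=d-|J|$. Then
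$$
\mathcal U_{\omega_i}^2\le\alpha_t^h\,w_J(\omega_i).
$$
There are four cases.

1. If $h\le K-1$, then $J$ is nonempty and $w_J(\omega_i)\le v_J(\omega_i)\le\theta_{t,J}$. Hence $\mathcal U_{\omega_i}^2\lesssim\frac m{Nn}(n/t)^{h+1+a}\le\frac m{Nn}(n/t)^{K+a}$, and
$$
t|\mathcal U_{\omega_i}|^p\lesssim\Lambda(t/n)^{a-pa/2}\le\Lambda(t/n)^{a/2}.
$$
2. If $h=K=d$, then $t|\mathcal U_{\omega_i}|^p\le t^a\le\Lambda(t/n)^{a}$. Here we used $n^a=nN^{-p/2}\le\Lambda$, which follows from $m\ge n$.
3. If $h=K<d$, then $w_J(\omega_i)\le\gamma_t\le1$ and $a\le p/2$. Hence
$$
t|\mathcal U_{\omega_i}|^p\le t\alpha_t^{1-a}\gamma_t^{p/2}\le(t\alpha_t)^{1-a}(t\gamma_t)^a.
$$
4. If $h\ge K+1$, then $ph\ge2$, and $t|\mathcal U_{\omega_i}|^p\le t\alpha_t$.

**Step 4: summation.** Let $z_1\ge z_2\ge\cdots$ be the numbers $|\mathcal U_{\omega_i}|^p$, $i\in I$, followed by zeros. Put $\gamma_t=0$ in case (a). Steps 2 and 3 give
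$$
t\,z_{C_2t}\lesssim\Lambda(t/n)^{a/2}+(t\alpha_t)^{1-a}(t\gamma_t)^a+t\alpha_t.
$$
Every $z_i$ is at most $1$, and the intervals $[C_2t,2C_2t)$, $t\in\mathbb T$, cover all indices $i$ with $C_2\le i\le n$. Summing the geometric series and applying Hölder's inequality,
$$
\sum_iz_i\le C_2+C_2\sum_{t\in\mathbb T}t\,z_{C_2t}\lesssim1+\Lambda+\Big(\sum_{t\in\mathbb T}t\gamma_t\Big)^a.
$$
In case (a), the last term vanishes and $1\le n^a\le\Lambda$. In case (b), the right side is at most $C(\Lambda+\Delta^a)$, since $\Delta\ge1$. ∎
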